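\documentclass[10pt]{IEEEtran}
\usepackage{cite,bm,amsmath,amssymb}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\var}{var}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Integer Signal Recovery at High SNR: Partial Hadamard Matrices Depart from Haar and DCT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Orthogonal approximate message passing (OAMP) performs alike on partial Haar, partial discrete cosine transform (DCT) and partial Hadamard matrices. We ask whether these matrices are also equivalent for an optimal receiver, when the $N$ signal entries are drawn independently from a distribution on finitely many integers and the signal-to-noise ratio (SNR) grows with $N$.

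We show that they are not. For a fixed distribution of entropy $H(X)$, $N=2^m$ and $\mathrm{SNR}\to\infty$, the least number of Walsh--Hadamard rows giving a vanishing symbol error rate is $(2+o(1))H(X)N/\min\{\log_2\mathrm{SNR},\sqrt{m\ln m}\}$. Random rows reach any fixed error rate with the same order of measurements. The second term in the minimum is absent for Haar matrices and, in order of magnitude, for random DCT rows, at least while $\log\mathrm{SNR}=o(N^{1/4})$. Our main tool gives the mutual information of every matrix with uniform pulse amplitude modulation, to within an absolute number of bits per symbol. Finally, once the SNR exceeds a constant times $N\log N$, a random fraction above one half of the Hadamard rows permits exact recovery in polynomial time. This includes cases where the state evolution of OAMP stalls.
\end{abstract}

\section{Introduction}
We study the recovery of $\bm x$ from
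\begin{equation}\label{model}
\bm y=\bm{Ax}+\bm n ,
\end{equation}
where $\bm A\in\mathbb R^{M\times N}$ is known and $\bm n\sim\mathcal N(\bm 0,\bm I)$. The entries of $\bm x$ are independent identically distributed (IID) copies of a non-constant variable $X$ that takes finitely many integer values. After a shift and a scaling, this covers $q$-ary pulse amplitude modulation ($q$-PAM), for which $X$ is uniform on $\{0,\ldots,q-1\}$. Binary phase shift keying (BPSK) is the case $q=2$.

A \emph{partial orthogonal matrix of gain $g$} consists of $M$ rows of an orthogonal matrix, multiplied by $g$. Its SNR is $g^2\var\{X\}$. Ma and Ping \cite{MaPing} proposed OAMP and found numerically that one state evolution (SE) describes it on partial Haar, DCT and Hadamard matrices. They also showed that the SE fixed point equation agrees with the replica prediction for the optimal receiver \cite{Tulino}. This suggests that a fast transform can replace a Haar matrix at no cost.

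Much of this picture is now rigorous. The SE holds for unitarily-invariant matrices \cite{VAMP,Takeuchi}. Iterative algorithms and convex estimators behave universally over large classes of structured matrices \cite{DSL,WZF,GJKP,Chen}. Li \emph{et al.} \cite{LFSW} ask whether the mutual information and the Bayes error are universal too. For noiseless discrete signals, Haghighatshoar, Abbe and Telatar \cite{HAT1} showed that $o(N)$ well-chosen Hadamard rows suffice. General binary matrices need only $O(N/\log N)$ rows for binary signals \cite{ER}.

In this paper, we let the SNR grow with $N$ and locate the point at which the equivalence ends. The main results are as follows.
\begin{itemize}
\item For $q$-PAM, we express the mutual information of \emph{every} matrix as a minimum over sublattices of $\Z^N$ (Theorem~\ref{main}). The error is at most $C$ bits per symbol, where $C$ does not depend on the size, the alphabet, the SNR or the condition number.
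\item We evaluate this formula for randomly sampled transforms. The DCT is within $C$ bits per symbol of the best matrix with the same singular values, over a very wide dynamic range (Theorem~\ref{dct}). The Hadamard transform obeys an additional limit that persists without noise (Theorem~\ref{had}).
\item For fixed $X$ and $g\to\infty$, we find the least number of Hadamard rows needed for recovery, including the leading constant (Theorem~\ref{rows}). It departs from the Haar value at $\log\mathrm{SNR}\approx\sqrt{m\ln m}$, where $N=2^m$. This SNR grows more slowly than any power of $N$.
\item For $g\ge4\sqrt{N\ln N}$, we give a polynomial-time decoder for random Hadamard rows at any rate above $1/2$ (Theorem~\ref{alg}). For large alphabets, this is beyond the SE threshold of OAMP.
\end{itemize}

The general formula rests on the reverse Minkowski theory of Regev and Stephens-Davidowitz \cite{RSD} and the slicing theorem of Klartag and Lehec \cite{KL}. The Hadamard analysis uses the classical link between lattices and Reed--Muller codes \cite{Forney}, and the erasure results of \cite{KKMPSU}. Our row design starts from the polarization scheme of \cite{Arikan,HAT1}. The role of rational structure at high SNR is familiar from interference channels and compute-and-forward \cite{EO,NG}.

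Our results have two limitations. They neither prove nor refute the universality asked about in \cite{LFSW}, which concerns a fixed SNR. Also, for a fixed alphabet and \emph{random} rows, we obtain the order of the number of measurements but not its leading constant.

\textit{Notations:} Entropies and $\log$ are to base 2, $\alpha\equiv M/N$ and $u_+\equiv\max(u,0)$. The letter $C$ denotes absolute constants, and $C_X$ denotes constants that depend only on the law of $X$. We write $P_e$ for the least achievable value of $N^{-1}\sum_j\Pr\{\hat x_j\ne x_j\}$, averaged over $\bm A$ when $\bm A$ is random. For $N=2^m$, the Hadamard matrix is $W_{a,u}=(-1)^{a\cdot u}$, with $a,u\in\{0,1\}^m$. ``Random rows'' are sampled uniformly without replacement.

\section{Partial Orthogonal Matrices}
\subsection{State Evolution for OAMP}
Normalize the signal to zero mean and unit variance. Let $mmse(\tau^2)$ be its minimum mean-squared error in Gaussian noise of variance $\tau^2$. For a partial orthogonal matrix, the SE of the optimized OAMP is \cite{MaPing}
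\begin{subequations}\label{SE}
\begin{align}
\tau_t^2&=(\alpha^{-1}-1)v_t^2+\sigma^2,\\
v_{t+1}^2&=\Psi(\tau_t^2)\equiv\left(\frac1{mmse(\tau_t^2)}-\frac1{\tau_t^2}\right)^{-1},
\end{align}
\end{subequations}
where $v_0^2=1$ and $\sigma^2$ is the normalized noise variance. The function $\Psi$ is increasing and at most 1. The predicted error is $mmse(\tau_t^2)$. The recursion is the same for all three transforms.

\subsection{The Haar Benchmark}
The following standard argument gives our point of comparison.
\begin{proposition}\label{haar}
Fix $X$ and $\beta>0$. Let $g\to\infty$, $\log g=o(N)$ and $M=\lceil\beta N/\log g\rceil$. If $\beta<H(X)$, then $\liminf P_e>0$ for all partial orthogonal matrices. If $\beta>H(X)$, then $P_e\to0$ for partial Haar matrices.
\end{proposition}
\begin{IEEEproof}
The first claim follows from Fano's inequality and
\begin{equation}\label{cap}
I(\bm x;\bm y)\le\tfrac M2\log(1+g^2\var\{X\}).
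\end{equation}
For the second, search the $2^{N(H(X)+o(1))}$ typical signals for an $\bm x'$ with $\|\bm y-\bm{Ax}'\|^2\le2M$. The true signal passes with probability tending to one. A candidate with at least $\epsilon N$ errors then passes only if $\|\bm A(\bm x-\bm x')\|^2\le8M$. This has probability at most $(8e/(\epsilon g^2))^{M/2}$, by the lower tail bound for a random projection \cite{DG}. A union bound gives $2^{N(H(X)-\beta+o(1))}\to0$.
\end{IEEEproof}

\subsection{What the Singular Values Miss}
The Hadamard coefficients of an integer vector all have the same parity. More is true. Expanding $(-1)^{a\cdot u}=\prod_i(1-2a_iu_i)$ gives
\begin{equation}\label{poly}
(\bm{Wx})_a=\sum_{J\subseteq\{1,\ldots,m\}}(-2)^{|J|}\mu_J\prod_{i\in J}a_i ,
\end{equation}
where $\mu_J=\sum_ux_u\prod_{i\in J}u_i$. The map $\bm x\mapsto\bm\mu$ is unit triangular, so it is a bijection of $\Z^N$.

Modulo $2^{k+1}$, the right side of \eqref{poly} is a polynomial in $a$ of degree at most $k$. Hence the low-order bits of many measurements are redundant. The next section develops a tool that measures such redundancy for any matrix.

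\section{A Lattice Formula for Every Matrix}
\subsection{Stable Lattices}
For $q\ge1$, put $\bm G\equiv\bm I+q^2\bm A^\T\bm A$. If a sublattice $\Lambda\subseteq\Z^N$ has basis matrix $\bm B$, let $\vol_{\bm G}(\Lambda)\equiv\det(\bm B^\T\bm{GB})^{1/2}$. The zero lattice has volume 1, and $\vol\equiv\vol_{\bm I}$. Note that $\vol(\Lambda)\ge1$. Define
\begin{equation}\label{Delta}
\Delta(\ell)\equiv\max_{\Lambda\subseteq\Z^N}\{\ell\rk\Lambda-\log\vol_{\bm G}(\Lambda)\}.
\end{equation}
A sublattice is \emph{primitive} if it contains every lattice point in its span. A lattice $L$ is \emph{stable} if it has volume 1 and no sublattice has smaller volume. Its Gaussian mass is $\rho_s(L)\equiv\sum_{\bm v\in L}e^{-\pi\|\bm v\|^2/s^2}$. We use three known facts.

\textit{Fact 1 (\cite{Grayson}, \cite[Sec.~2]{RSD}):} The vertices of the lower convex hull of the points $(\rk\Lambda,\log\vol_{\bm G}(\Lambda))$ are attained by a unique chain $\{\bm0\}=\Lambda_0\subset\cdots\subset\Lambda_p=\Z^N$ of primitive sublattices. In the metric $\bm G$, each quotient $\Lambda_i/\Lambda_{i-1}$ equals $\lambda_iL_i$, with $L_i$ stable of rank $n_i$ and $\lambda_1<\cdots<\lambda_p$. The dual of a stable lattice is stable.

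\textit{Fact 2 (\cite[Sec.~2]{RSD}, Poisson summation):} We have $\rho_s(L)\le\rho_s(L')\rho_s(L/L')$ for primitive $L'\subseteq L$. Also, $\rho_s(L)\le s^{\rk L}\rho_1(L)$ for $s\ge1$.

\textit{Fact 3 (\cite[Sec.~6]{RSD}, \cite{KL}):} A stable lattice of rank $n$ has covering radius at most $C\sqrt n$. In \cite{RSD}, this is proved with $C$ proportional to the largest isotropic constant of a symmetric convex body of dimension at most $n$. That quantity is bounded by \cite{KL}.

By Fact 1,
\begin{equation}\label{slopes}
\Delta(\ell)=\sum\nolimits_in_i(\ell-\log\lambda_i)_+ ,
\end{equation}
and the maximum in \eqref{Delta} is attained by some $\Lambda_i$. Uniqueness of the chain has a standard consequence, which we call the \emph{symmetry principle}: if a group of permutation matrices commutes with $\bm G$, then \eqref{Delta} may be restricted to primitive sublattices invariant under that group.

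\subsection{Mutual Information}
The upper bounds below need only a variance constraint.
\begin{proposition}\label{upper}
Let $\bm x\in\Z^N$ have any distribution with finite support. Let $\mathcal F$ be side information, with $(\bm x,\mathcal F)$ independent of $\bm n$. If $\E\|\bm x-\E\{\bm x|\mathcal F\}\|^2\le Nq^2$, then for $\ell\ge\log q$,
\begin{align}
H(\bm x|\bm y,\mathcal F)&\le\Delta(\log q)+CN,\label{up1}\\
H(\bm x|\bm y,\mathcal F)&\le C\big(\Delta(\ell)+q2^{-\ell}N\big).\label{up2}
\end{align}
\end{proposition}
For PAM, the first bound is tight.
\begin{theorem}\label{main}
For $q$-PAM and every real matrix $\bm A$, the mutual information $I(\bm x;\bm y)$ differs by at most $CN$ from
\begin{equation}\label{formula}
\min_{\Lambda\subseteq\Z^N}\{(N-\rk\Lambda)\log q+\log\vol_{\bm G}(\Lambda)\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Both statements are proved in Appendix~\ref{A}.
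\end{IEEEproof}
In \eqref{formula}, the choice $\Lambda=\{\bm0\}$ gives the signal entropy, and $\Lambda=\Z^N$ gives a Gaussian capacity bound. An intermediate $\Lambda$ describes a receiver that learns $\bm x$ modulo $\Lambda$ but cannot resolve the coset.

\subsection{Symbol Errors}
A small conditional entropy allows a short list of very different signals. We exclude this by dithering. Shift $X$ so that its extreme values are $0$ and $L$. Let $\bm z$ be independent of $(\bm x,\bm n)$, with IID entries $Z$ whose support is exactly $\{0,\ldots,2L\}$. Put $\tilde{\bm x}=\bm x+\bm z$ and $\tilde{\bm y}=\bm A\tilde{\bm x}+\bm n$.
\begin{lemma}\label{dither}
We have $P_e\le C'H(\tilde{\bm x}|\tilde{\bm y})/N$, where $C'$ depends only on the laws of $X$ and $Z$.
\end{lemma}
\begin{IEEEproof}
Given $X+Z=t$, the support of $Z$ has maximum $t$ if $t\le2L$, and minimum $t-L$ if $t\ge L$. It lies below $L$ if $t<L$, and above $L$ if $t>2L$. Hence these conditional laws are pairwise different. By Pinsker's inequality, the channel they define has mutual information at least $(1-\max_t p(t))/C'$ for every input law $p$. Now
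\[
H(\tilde{\bm x}|\tilde{\bm y})\ge I(\tilde{\bm x};\bm z|\tilde{\bm y})\ge\sum\nolimits_jI(\tilde x_j;z_j|\tilde{\b m y},\bm z_{<j}),
\]
and $z_j$ depends on $(\tilde{\bm y},\bm z_{<j})$ only through $\tilde x_j$. Thus $\tilde x_j$ can be estimated from $(\tilde{\bm y},\bm z)$ with the stated average error. The receiver can generate $\bm z$ itself, form $\tilde{\bm y}=\bm y+\bm{Az}$, and subtract $z_j$ from each estimate.
\end{IEEEproof}

\section{DCT and Hadamard Matrices}
\subsection{DCT Matrices}
Let $d_0,\ldots,d_{N-1}\ge0$ be arbitrary singular values. Multiply the rows of the orthonormal DCT-II matrix by these values, in uniformly random order. A partial DCT matrix is the case $d_k\in\{0,g\}$. Put $b_k=\frac12\log(1+q^2d_k^2)$, with mean $\bar b$ and maximum $b_{\max}$.
\begin{lemma}\label{dctlem}
For all $\ell$, we have $\Delta(\ell)\le N(\ell+\frac12-\bar b)_++\xi$, where $\E\xi\le3b_{\max}N^{3/4}$.
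\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{B}.
\end{IEEEproof}
Combining this with \eqref{up1} gives the following result.
\begin{theorem}\label{dct}
For $q$-PAM and the above matrices, with $b_{\max}\le N^{1/4}$,
\[
\E\,I(\bm x;\bm y)\ge N\min\{\log q,\bar b\}-CN .
\]
\end{theorem}
No matrix with these singular values exceeds $N\min\{\log q,\bar b\}$, by the entropy and Gaussian capacity bounds.

\subsection{Heights of Hadamard Row Sets}
For a set $U$ of rows of $\bm W$, let $\Lambda_U$ consist of the integer vectors in their span. Its \emph{height} is $\hgt(U)\equiv\log\vol(\Lambda_U)\ge0$. Orthogonally complementary primitive sublattices of $\Z^N$ have equal volume, so $\hgt(U)=\hgt(U^c)$.

Let $B_k=\sum_{j\le k}\binom mj$ and $R_k=B_k/N$ be the dimension and rate of the Reed--Muller code of order $k$. Define
\begin{equation}\label{phi}
\phi(\alpha)\equiv\sum_{k=0}^{m-1}\big(\min\{\alpha,R_k\}-\alpha R_k\big)=\int_0^\alpha\Big(\frac m2-k(u)\Big)du,
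\end{equation}
where $k(u)=\min\{k:R_k\ge u\}$. The two forms agree because $\sum_{k<m}R_k=m/2$. The function $\phi$ is nondecreasing on $[0,1/2]$.

Hoeffding's bound gives $m/2-k(u)\le\sqrt{(m/2)\ln(1/u)}$. By Stirling's formula, this is asymptotically tight for $u=m^{-1/2+o(1)}$. Therefore
\begin{equation}\label{omega}
\phi(\alpha)=(1+o(1))\alpha\omega\quad\text{if }\alpha=m^{-1/2+o(1)},
\end{equation}
where $\omega\equiv\frac12\sqrt{m\ln m}$.

\begin{lemma}\label{height}
(i) Every row set satisfies $\hgt(U)\le N\phi(|U|/N)$.

(ii) Let $S$ be a random set of $M$ rows, with $0<M<N$. There is a $\nu=\nu(S)\ge0$, with $\E\nu\le CN\sqrt{\ln(2m)/m}$, such that all $U$ satisfy
\[
\hgt(U)\ge\Big(\frac{|U\cap S|}{M}-\frac{|U\setminus S|}{N-M}\Big)_+N\phi(\alpha)-\nu .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{C}.
\end{IEEEproof}

\subsection{Mutual Information of Hadamard Matrices}
Let $\bm A=g\bm W_S/\sqrt N$ with $0<M<N$, and put $b=\frac12\log(1+q^2g^2)$.
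\begin{lemma}\label{hadlem}
For $\ell\ge0$, let
\[
D(\ell)=N\max\{0,\ \ell-\alpha b,\ (1-\alpha)\ell-\phi(\alpha)\}.
\]
Then $\Delta(\ell)\ge D(\ell)$ for every $S$, and $\Delta(\ell)\le D(\ell)+\nu$ for random $S$.
\end{lemma}
\begin{IEEEproof}
The translations $u\mapsto u+u_0$ modulo 2 commute with $\bm G$. The rows of $\bm W$ are the distinct characters of this group, so the invariant primitive sublattices are the $\Lambda_{U^c}$. The symmetry principle gives
\[
\Delta(\ell)=N\ell-\min_U\{\ell|U|+b|S\setminus U|+\hgt(U)\}.
\]
For the lower bound, take $U$ to be all rows, no rows, or $S$, and use Lemma~\ref{height}(i).

For the upper bound, let $\theta$ and $\theta'$ be the two fractions in Lemma~\ref{height}(ii). The expression in braces is at least
\[
\ell\big(\theta M+\theta'(N-M)\big)+b(1-\theta)M+(\theta-\theta')_+N\phi(\alpha)-\nu .
\]
This is affine on each side of the diagonal of $[0,1]^2$, so its minimum is at a corner. The corner $(0,1)$ is no smaller than $(0,0)$. The other three corners give $D(\ell)$.
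\end{IEEEproof}
Theorem~\ref{main} now yields the following.
\begin{theorem}\label{had}
For $q$-PAM, let
\[
I_0=N\min\{\log q,\ \alpha b,\ \alpha\log q+\phi(\alpha)\}.
\]
Every set of $M$ Hadamard rows has $I(\bm x;\bm y)\le I_0+CN$. Random rows have $\E\,I(\bm x;\bm y)\ge I_0-CN$.
\end{theorem}
The first two terms are those of the DCT. The third does not depend on the noise. For the dimensions $N=8192$ and $M=2867$ used in \cite{MaPing}, \eqref{phi} gives $\phi(\alpha)/\alpha\approx1.88$ bits per row.

\subsection{Number of Measurements}
We now fix the alphabet and determine the leading constant.
\begin{theorem}\label{rows}
Fix $X$ and $\beta>0$, and let $N,g\to\infty$. For Hadamard matrices, let
\[
M=\left\lceil\frac{\beta N}{\min\{\log g,\omega\}}\right\rceil .
\]
\begin{enumerate}
\item[(i)] If $\beta<H(X)$, then $\liminf P_e>0$ for every choice of rows.
\item[(ii)] If $\beta>H(X)$, then $P_e\to0$ for some choice of rows.
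\item[(iii)] For random rows, $\limsup P_e\le C_X2^{-\beta}$.
\end{enumerate}
For random DCT rows, the bound in (iii) holds with $M=\lceil\beta N/\log g\rceil$, provided that $\log g=o(N^{1/4})$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{F}.
\end{IEEEproof}
Some remarks follow.
\begin{enumerate}
\item[(i)] At $\mathrm{SNR}=N$, BPSK with a small fixed error rate needs $\Theta(N/\log N)$ Haar or DCT rows. It needs $\Theta(N/\sqrt{\log N\log\log N})$ Hadamard rows, even without noise. The loss is not caused by binary entries alone \cite{ER}.
\item[(ii)] Part (ii) is an existence statement for the optimal receiver. We do not give an efficient decoder at this rate.
\item[(iii)] Proposition~\ref{upper} loses $C$ bits per symbol, which would spoil the constant in part (ii). We avoid this by first concentrating the entropy on a few symbols, each nearly as informative as its variance allows (Appendices~\ref{D} and~\ref{Epol}).
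\end{enumerate}

\section{Recovery Beyond the OAMP Threshold}
The redundancy in \eqref{poly} can also help the receiver.
\begin{theorem}\label{alg}
Fix $X$ and $\alpha\in(1/2,1)$. Take $M=\lceil\alpha N\rceil$ random Hadamard rows and $g\ge4\sqrt{N\ln N}$. Then $\bm x$ can be recovered exactly, with probability tending to one, by rounding followed by $O(N^3)$ operations on $O(\log N)$-bit integers.

For $q$-PAM with $(1-\alpha)\ln q\ge1.1$, the error predicted by \eqref{SE} is bounded below by a positive constant, uniformly in $t$ and $\sigma\ge0$.
\end{theorem}
\begin{IEEEproof}
With probability $1-O(1/N)$, all noise samples are below $2\sqrt{\ln N}$ in magnitude. Rounding $\sqrt N\bm y/g$ then gives $\bm W_S\bm x$.

Choose $c>0$ so that $k=\lfloor m/2+c\sqrt m\rfloor$ has $\lim R_k<\alpha$. Reed--Muller codes achieve the capacity of the erasure channel under block decoding \cite{KKMPSU}. Thus, with probability tending to one, the monomials of degree at most $k$ are linearly independent modulo 2 on $S$. Their evaluation matrix then has a maximal minor that is invertible modulo $2^{k+1}$. Gaussian elimination gives the coefficients in \eqref{poly}, and hence all of $\bm{Wx}$, modulo $2^{k+1}$.

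Since $4^k/N$ grows faster than any power of $m$, Hoeffding's inequality shows that, with probability tending to one, every entry of $\bm{Wx}$ is at distance less than $2^k$ from its known mean. The residues then determine $\bm{Wx}$, and so $\bm x$.

For the second claim, suppose that $mmse(\tau^2)<\alpha\tau^2$ for all $\tau$. The I-MMSE relation \cite{GSV} then bounds the scalar mutual information at $\tau^2=q^{-2}$ by $\frac12+\alpha\ln q$ nats. At that point the noise variance, measured in units of the PAM spacing, is below $1/12$. The Gaussian entropy bound \eqref{maxent} leaves at most $\frac12\ln(\pi e/3)<0.53$ nats of uncertainty. So $(1-\alpha)\ln q<1.03$, a contradiction.

Hence $mmse(\tau_*^2)\ge\alpha\tau_*^2$ for some $\tau_*>0$, which means $(\alpha^{-1}-1)\Psi(\tau_*^2)\ge\tau_*^2$. Since $v_0^2\ge\Psi(\tau_*^2)$ and $\Psi$ is increasing, induction gives $\tau_t\ge\tau_*$ for all $t$.
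\end{IEEEproof}
For example, both claims apply to 16-PAM at $\alpha=0.6$. Lattice reduction can also recover integer signals beyond such thresholds \cite{GZ}, but it uses exponentially small noise. A polynomial SNR suffices here.

\section{Conclusions}
For PAM signals, the mutual information of a linear Gaussian model is governed by sublattices of $\Z^N$, up to a constant per symbol. The DCT has too few symmetric sublattices for them to matter. The Hadamard transform has many, and Reed--Muller codes control their volumes. For integer signals at high SNR, this raises the number of measurements needed by the optimal receiver. It also permits an efficient receiver at some rates where the SE of OAMP stalls. It remains open whether random rows attain the constant in Theorem~\ref{rows}(ii).

\appendices
\section{Proofs of Proposition~\ref{upper} and Theorem~\ref{main}}\label{A}
\subsection{Upper Bounds}
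Let $L$ be stable of rank $n$. The Voronoi cell $V$ of the dual $L^*$ is symmetric and has volume 1. By Facts 1 and 3, it lies in the ball of radius $C\sqrt n$. Jensen's inequality gives
\[
s^{-n}=\sum_{\bm w\in L^*}\int_Ve^{-\pi s^2\|\bm w+\bm u\|^2}d\bm u\ge\rho_{1/s}(L^*)e^{-Cs^2n}.
\]
Poisson summation gives $\rho_s(L)=s^n\rho_{1/s}(L^*)$. Together with Fact 2, we obtain
\begin{equation}\label{mass}
\log\rho_s(L)\le n\min\{Cs^2,\ C+(\log s)_+\}.
\end{equation}

Let $\bm x'$ be a conditionally independent copy of $\bm x$ given $(\bm y,\mathcal F)$, and put $\bm v=\bm x-\bm x'$. Then $H(\bm x|\bm y,\mathcal F)\le H(\bm v)$ and $\E\|\bm v\|^2\le2Nq^2$. Projecting $\bm y$ onto the range of $\bm A$ estimates $\bm{Ax}$ with squared error at most $N$, so $\E\|\bm{Av}\|^2\le2N$. Hence $\E\{\bm v^\T\bm{Gv}\}\le4Nq^2$.

Compare the law of $\bm v$ with the law on $\Z^N$ proportional to $e^{-\pi\bm v^\T\bm{Gv}/s^2}$. Nonnegativity of relative entropy and Fact 2 give
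\[
H(\bm v)\le CNq^2/s^2+\sum\nolimits_i\log\rho_{s/\lambda_i}(L_i).
\]
Taking $s=q$ and using \eqref{slopes} and \eqref{mass} proves \eqref{up1}. It also proves \eqref{up2} for $\ell\le\log q+1$.

Otherwise, put $\lambda=2^{\ell-1}$ and $s=\sqrt{q\lambda}\le\lambda$. The first term is $CNq/\lambda$. An index with $\lambda_i\ge\lambda$ contributes at most $Cn_iq/\lambda$. An index with $\lambda_i<\lambda$ contributes at most $Cn_i(\ell-\log\lambda_i)$. This proves \eqref{up2}.

\subsection{Lower Bound}
Let $\Lambda$ be primitive of rank $N-d$. Let $\bm P$ project onto its span, and put $\bm P^\perp=\bm I-\bm P$. The lattice $\bm P^\perp\Z^N$ has rank $d$, volume $1/\vol(\Lambda)$ and covering radius at most $\sqrt N/2$.

For $\bm x\in\{0,\ldots,q-1\}^N$, the Voronoi cells of the possible values of $\bm P^\perp\bm x$ are disjoint and lie in a ball of radius $2q\sqrt N$. Comparing volumes gives, for any law of such $\bm x$,
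\begin{equation}\label{count}
H(\bm P^\perp\bm x)\le\log\vol(\Lambda)+d\log\big(Cq\sqrt{N/d}\big).
\end{equation}
The last term is at most $d\log q+CN$, and is read as zero if $d=0$. For $q$-PAM, the Gaussian capacity bound gives
\[
I(\bm x;\bm y|\bm P^\perp\bm x)\le\tfrac12\log\det(\bm I+q^2\bm{APA}^\T)=\log\frac{\vol_{\bm G}(\Lambda)}{\vol(\Lambda)} .
\]
Adding the two bounds shows that $I(\bm x;\bm y)$ is at most \eqref{formula} plus $CN$. Since \eqref{formula} equals $N\log q-\Delta(\log q)$, the reverse inequality is \eqref{up1}.

\section{Proof of Lemma~\ref{dctlem}}\label{B}
Index the $b_k$ by the DCT row to which they are assigned. Let $\iota:\Z^N\to\Z^{2N}$ append the reversal of a vector. It multiplies Euclidean lengths by $\sqrt2$. It maps the $k$th DCT vector to a multiple of $\cos(\pi k(j+\frac12)/N)$, $0\le j<2N$, which has frequencies $\pm k$ modulo $2N$.

Put $b_{-k}=b_k$ and $b_N=\bar b$. Let $\tilde{\bm G}$ be the real symmetric circulant matrix with eigenvalue $4^{b_k}$ at frequency $k$. Then $\tilde{\bm G}\iota=\iota\bm G$, so
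\[
\vol_{\tilde{\bm G}}(\iota\Lambda)=2^{\rk\Lambda/2}\vol_{\bm G}(\Lambda).
\]

For $d\mid2N$, let $O_d$ be the set of frequencies of order $d$. Cyclotomic polynomials are irreducible over $\mathbb Q$, so every shift-invariant rational subspace corresponds to a union of classes $O_d$. Its integer sublattices have Euclidean volume at least 1. By the symmetry principle, every $\Lambda'\subseteq\Z^{2N}$ therefore satisfies
\[
\bar b\rk\Lambda'-\log\vol_{\tilde{\bm G}}(\Lambda')\le\xi\equiv\sum_{d\mid2N}\Big|\sum_{k\in O_d}(b_k-\bar b)\Big| .
\]
Taking $\Lambda'=\iota\Lambda$ gives the bound on $\Delta(\ell)$.

For $d\ge3$, the inner sum is twice a centered sum of $|O_d|/2$ samples drawn without replacement. Its mean absolute value is thus at most $b_{\max}\sqrt{|O_d|}$, and the same holds for $d=1,2$. There are at most $2\sqrt{2N}$ divisors, and $\sum_d|O_d|=2N$. The Cauchy--Schwarz inequality gives $\E\xi\le3b_{\max}N^{3/4}$.

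\section{Proof of Lemma~\ref{height}}\label{C}
\subsection{Invariant Factors}
The rows in $U$ generate a lattice of volume $N^{|U|/2}$. Its index in $\Lambda_U$ is the product of the invariant factors of $\bm W_U$. Since $\bm W_U\bm W_U^\T=N\bm I$, these factors have the form $2^{e_j}$ with $e_j\le m$. Thus
\begin{equation}\label{smith}
\hgt(U)=\tfrac m2|U|-\sum\nolimits_je_j .
\end{equation}
By \eqref{poly}, the lattice $\bm W_U\Z^N$ is generated by the functions $2^{|J|}\prod_{i\in J}a_i$ on $U$. Modulo $2^{k+1}$, at most $B_k$ of these are nonzero. Hence at most $B_k$ of the $e_j$ are at most $k$, and
\[
\sum\nolimits_je_j\ge\sum\nolimits_{k<m}(|U|-B_k)_+ .
\]
With \eqref{phi} and \eqref{smith}, this proves (i).

Let $r_k(U)$ be the rank over $\mathbb F_2$ of the monomials of degree at most $k$, restricted to $U$. Select a monomial basis of $\mathbb F_2^U$ greedily by degree. The corresponding minor of the above generators is an odd multiple of $2^{\sum|J|}$, with the sum taken over the basis. Hence $\sum_je_j\le\sum|J|=\sum_{k<m}(|U|-r_k(U))$, and
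\begin{equation}\label{rank}
\hgt(U)\ge\sum\nolimits_{k<m}\big(r_k(U)-R_k|U|\big).
\end{equation}

\subsection{Random Rows}
Order the rows at random. Let $S$ be the first $M$ rows and $Z_k$ the first $B_k$ rows. Put $\nu_k=B_k-r_k(Z_k)$. Then $r_k(U)\ge|U\cap Z_k|-\nu_k$.

Let $\theta,\theta'$ be the two fractions in (ii). We have
\begin{align*}
\E\{|U\cap Z_k|\mid S\}&=\theta'B_k+(\theta-\theta')\min\{M,B_k\},\\
R_k|U|&=\theta'B_k+(\theta-\theta')MR_k .
\end{align*}
Substituting in \eqref{rank} and using $\hgt(U)\ge0$ gives (ii), with $\nu=\sum_{k<m}\E\{\nu_k|S\}$.

It remains to bound $\E\nu_k$. Keep each row independently with probability $p$. Let $f(p)$ be the probability that a given row would increase $r_k$ when added to the other kept rows. The expected rank is $N\int_0^pf$, so $\int_0^1f=R_k$.

The stabilizer of a point in the affine group permutes the other points transitively and preserves $r_k$. The sharp threshold inequality for monotone sets with equal influences, as used in \cite{KKMPSU}, gives
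\[
-f'\ge C^{-1}\log(N-1)f(1-f).
\]
Hence $\int_0^1f(1-f)\le C/m$.

At $p=R_k$, the expected size minus the expected rank is
\[
N\int_0^{R_k}(1-f)=N\int_{R_k}^1f .
\]
Since $f$ is nonincreasing, this is at most $2N\int_0^1 f(1-f)$: use the left side if $f(R_k)\ge1/2$, and the right side otherwise. Changing to exactly $B_k$ rows costs at most $\sqrt N$. Thus $\E\nu_k\le CN/m$.

Also $\nu_k\le\min\{B_k,N-B_k\}$, which is at most $N/m^2$ when $|k-m/2|>1+\sqrt{m\ln m}$. Summing over $k$ completes the proof.

\section{An Entropy Power Inequality on the Integers}\label{D}
For identically distributed summands, the next lemma is due to Tao \cite{Tao}. We need unequal laws. The proof uses the sampling idea of Croot and Sisask \cite{CS}.
\begin{lemma}\label{epi}
For each $\delta\in(0,1/2)$ there is a $K$ with the following property. If $U,V$ are independent integer variables with finite supports and $\max\{H(U),H(V)\}\ge K$, then
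\[
H(U+V)\ge\tfrac12\big(H(U)+H(V)\big)+\tfrac12-\delta .
\]
\end{lemma}
\begin{IEEEproof}
We may assume that $H(U+V)$ exceeds each of $H(U)$ and $H(V)$ by at most 1, since otherwise the claim holds.

Let $\eta$ be the largest atom of $U$. Conditioning on whether it occurs gives $H(U+V)\ge\eta H(V)+H(U)-1$. Hence $\eta\le2/(K-1)$.

Let $\mu$ and $p$ be the laws of $U$ and $U+V$, and put $r(z,v)=\mu(z-v)/p(z)$. Under the law of $(U+V,V)$, we have $\E\log r\le1$ and $\E(-\log r)_+\le1$. So $\Pr\{r>R\}\le2/\log R$.

Take independent copies $V_1,\ldots,V_k$ of $V$, and put $\hat p=k^{-1}\sum_i\mu(\cdot-V_i)$. Splitting $r$ at level $R$ and bounding the variance of the smaller part gives
\[
\E\|\hat p-p\|_1\le\sqrt{R/k}+4/\log R .
\]
Choose $R$ and $k$, depending only on $\delta$, so that $\|\hat p-p\|_1\le\delta$ with probability at least $3/4$. Call such a sample \emph{good}.

Let $\bm Y=(U+V_i)_{i\le k}$. Then $I(U;\bm Y)=H(\bm Y)-kH(V)\le k$. Resample $(U,(V_i))$ given $\bm Y$ to obtain $(U',(V_i'))$. Independent copies of $U$ agree with probability at most $\eta$. Data processing therefore gives
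\[
\Pr\{U=U'\}\le\frac{k+1}{\log(1/\eta)}<\frac14
\]
for large $K$. With positive probability, both samples are good and $U\ne U'$. The two samples are then translates of each other. Hence $p$ is within total variation $\delta$ of its translate by some integer $d>0$. For an independent fair bit $B$, this implies
\begin{equation}\label{period}
H(U+V+dB)\le H(U+V)+\delta ,
\end{equation}
because the difference of the two entropies is $I(B;U+V+dB)$, which is at most the total variation.

Write $U=U_0+dU_1$ and $V=V_0+dV_1$, with $0\le U_0,V_0<d$. Separating the residue modulo $d$ gives
\begin{align*}
H(U+V+dB)\ge{}&\tfrac12\big(H(U_0)+H(V_0)\big)\\
&+H(U_1+V_1+B|U_0,V_0).
\end{align*}
Realize $B$ as $\lfloor\zeta+\zeta'\rfloor$, with $\zeta,\zeta'$ independent and uniform on $[0,1)$. The last term is at least the conditional differential entropy of $(U_1+\zeta)+(V_1+\zeta')$. By the continuous entropy power inequality, it is at least $\frac12(H(U_1|U_0)+H(V_1|V_0))+\frac12$. Combining with \eqref{period} proves the lemma.
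\end{IEEEproof}

Now let $(U,\mathcal F)$ and $(U',\mathcal F')$ be IID pairs with finite supports. Put $h=H(U|\mathcal F)$ and $\gamma=H(U+U'|\mathcal F,\mathcal F')-h$. We record two properties.

\textit{(P1)} There is an increasing function $\gamma_0$, positive on $(0,\infty)$, such that $\gamma\ge\gamma_0(h)$. This is the conditional entropy power inequality of \cite{HAT2}.

\textit{(P2)} For each $\delta>0$, we have $\gamma\ge\frac12-\delta$ whenever $h$ is large enough.

To prove (P2), let $h_{\mathcal F}$ be the entropy of the conditional law of $U$, and let $p=\Pr\{h_{\mathcal F}<K\}$, with $K$ from Lemma~\ref{epi}. That lemma gives $\gamma\ge(\frac12-\delta)(1-p^2)$. Also,
\[
\gamma\ge\E(h_{\mathcal F}-h_{\mathcal F'})_+\ge p(h-K).
\]
So either $\gamma\ge\frac12$, or $p$ is small when $h$ is large. As $\delta$ is arbitrary, (P2) follows.

\section{Concentrating the Entropy}\label{Epol}
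Apply $\bm F^{\otimes t}$, with $\bm F=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$, to $2^t$ independent copies of $X$. List the outputs $u_c$, $c\in\{0,1\}^t$, in lexicographic order. Put
\[
h_c=H(u_c|u_{<c}),\qquad w_c=t/2-|c|,
\]
where $|c|$ is the Hamming weight. The transform is invertible, so $\sum_ch_c=2^tH(X)$.

Appending a 0 to $c$ replaces $(U,\mathcal F)=(u_c,u_{<c})$ by $U+U'$, given $(\mathcal F,\mathcal F')$. Appending a 1 replaces it by $U'$, given $(\mathcal F,\mathcal F',U+U')$. The entropy changes by $+\gamma$ and $-\gamma$, respectively.

The mean conditional variance doubles in the first case. In the second, it is at most halved, since half of the residual of $U+U'$ can be assigned to $U'$. Hence
\begin{equation}\label{varbound}
\E\var\{u_c|u_{<c}\}\le4^{w_c}\var\{X\}.
\end{equation}
Every integer variable satisfies
\begin{equation}\label{maxent}
H(U|\mathcal F)\le\tfrac12\log\Big(2\pi e\big(\E\var\{U|\mathcal F\}+\tfrac1{12}\big)\Big).
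\end{equation}
Thus $h_c\le(w_c)_++C_0$, where $C_0$ depends only on $X$. The next lemma says that this bound is nearly tight on almost all of the entropy.

\begin{lemma}\label{polar}
For each $\epsilon\in(0,1)$, there are $t$ and $\mathcal C\subseteq\{0,1\}^t$ such that $\sum_{c\notin\mathcal C}h_c\le\epsilon2^t$, and every $c\in\mathcal C$ satisfies $w_c\ge1/\epsilon$ and $h_c\ge(1-\epsilon)w_c$.
\end{lemma}
\begin{IEEEproof}
Choose the bits of $c$ at random, and write $h_t,w_t,\gamma_t$ for the values after $t$ steps. The increment of $(h_t,w_t)$ is $\pm(\gamma_t,\frac12)$ with a fair sign, and $0\le\gamma_t\le h_t$.

Since $\E e^{-h_{t+1}}\ge\E\{e^{-h_t}(1+\gamma_t^2/2)\}$, we have $\sum_t\E\{e^{-h_t}\gamma_t^2\}\le2$. By (P1),
\begin{equation}\label{visits}
\sum\nolimits_t\Pr\{\delta\le h_t\le K\}<\infty\quad\text{for }0<\delta<K .
\end{equation}
The nonnegative martingale $h_t$ converges, so its limit is zero almost surely.

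Fix $T\ge1$, and let $A_t$ be the event that $w_s>0$ for all $T\le s\le t$. At the first time $s\ge T$ with $w_s\le0$, we have $h_s\le C_0$. Optional stopping gives
\[
\E\{h_t;A_t^c\}\le\E\min\Big\{C_0,\sup_{s\ge T}h_s\Big\}\le\epsilon/3
\]
for a large enough $T$. The reflection principle gives $\Pr\{A_t\}\le C_T/\sqrt t$.

Consider $Y_t=h_t(w_t+C_0-h_t)$, which is nonnegative when $w_t\ge0$. Its conditional drift is $\gamma_t(\frac12-\gamma_t)$. This is always at most 1. It is at most $\delta$ if $h_t\le\delta$, and by (P2) also if $h_t\ge K$ for a large $K$. On $A_t$ we have $w_{t+1}\ge0$, so
\[
\E\{Y_{t+1};A_{t+1}\}\le\E\{Y_{t+1};A_t\}.
\]
Summing and using \eqref{visits} gives $\E\{Y_t;A_t\}\le2\delta C_T\sqrt t+O(1)$. As $\delta$ is arbitrary, $\E\{Y_t;A_t\}=o(\sqrt t)$.

Put $\eta=\epsilon/(3C_T)$, and let $\mathcal C$ be the event that $w_t\ge\eta\sqrt t$ and $h_t\ge(1-\epsilon)w_t$. On $A_t$, paths with $w_t<\eta\sqrt t$ contribute at most $(\eta\sqrt t+C_0)C_T/\sqrt t$ to $\E h_t$. The other paths in $A_t\setminus\mathcal C$ have $h_t\le Y_t/(\epsilon\eta\sqrt t)$, and contribute $o(1)$. The total outside $\mathcal C$ is at most $2\epsilon/3+o(1)$. Take $t$ large.
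\end{IEEEproof}

\section{Proof of Theorem~\ref{rows}}\label{F}
Write $b_*=\min\{\log g,\omega\}$. Shift $X$ so that its least value is zero.

\subsection{Converse}
If $b_*=\log g$, then \eqref{cap} gives $I(\bm x;\bm y)\le(\beta+o(1))N$. If $b_*=\omega$, apply \eqref{count} with $\Lambda=\Lambda_{S^c}$ and a fixed $q>\max X$. By Lemma~\ref{height}(i) and \eqref{omega},
\[
\frac{I(\bm x;\bm y)}N\le\phi(\alpha)+\alpha\log\frac{Cq}{\sqrt\alpha}=\beta+o(1).
\]
Fano's inequality proves (i).

\subsection{Random Rows}
Take $Z$ uniform in Lemma~\ref{dither}, and fix $q\ge1$ with $q^2\ge\var\{X+Z\}$. Put $\ell=\beta-1$. We may assume $\ell\ge\log q$, since otherwise the claim holds after enlarging $C_X$.

For Hadamard rows, $\alpha b\ge\beta$. Also, $\beta/\omega\le\alpha\to0$, so \eqref{omega} and the monotonicity of $\phi$ give $\phi(\alpha)\ge\beta-o(1)$. Lemma~\ref{hadlem} then gives $\E\Delta(\ell)=o(N)$.

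For DCT rows, $\bar b\ge\beta$ and $b_{\max}=o(N^{1/4})$, so Lemma~\ref{dctlem} gives the same conclusion. In both cases, \eqref{up2} and Lemma~\ref{dither} yield $\limsup P_e\le C_X2^{-\beta}$.

\subsection{Designed Rows}
Let $\beta>H(X)$. Fix the law of $Z$ so close to a point mass at zero that $\tilde X=X+Z$ has $H(\tilde X)<\beta$. Fix $s\ge1$ with $s^2\ge\var\{\tilde X\}$. For a small $\epsilon$, apply Lemma~\ref{polar} to $\tilde X$.

Split $\tilde{\bm x}$ into $N'=N/2^t$ blocks and apply $\bm F^{\otimes t}$ to each. Let $\bm u_c\in\Z^{N'}$ collect the outputs with index $c$. The Hadamard matrix of size $N$ is the Kronecker product of those of sizes $2^t$ and $N'$. Moreover,
\[
\begin{bmatrix}1&1\\1&-1\end{bmatrix}=\begin{bmatrix}1&0\\1&-2\end{bmatrix}\bm F ,
\]
and the Kronecker powers of the first factor on the right are lower triangular. Hence, given $\bm u_{<c}$, the rows with first index $c$ observe $\pm\bm u_c$ through a partial Hadamard matrix of size $N'$ and gain $g_c=g2^{-w_c}$.

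For $c\in\mathcal C$, put $q_c=s2^{w_c}$. By \eqref{varbound}, Proposition~\ref{upper} applies to $\bm u_c$, with $\mathcal F=\bm u_{<c}$ and $q=q_c$. The associated value of $b$ is $\frac12\log(1+s^2g^2)\ge\log g$. In this group, select
\[
M_c=\big\lceil(1+\epsilon)N'\log q_c/b_*\big\rceil
\]
rows, and select none for $c\notin\mathcal C$.

Here $t$ is fixed as $N\to\infty$. By \eqref{omega}, both $bM_c/N'$ and $\phi(M_c/N')$ eventually exceed $\log q_c$. By Lemma~\ref{hadlem}, some choice of the $M_c$ rows has $\Delta(\log q_c)=o(N')$. Then \eqref{up1} and the chain rule give, for large $N$,
\[
H(\tilde{\bm x}|\tilde{\bm y})\le N'\sum_{c\notin\mathcal C}h_c+CN'|\mathcal C|\le N\Big(\epsilon+\frac{C\epsilon H(\tilde X)}{1-\epsilon}\Big).
\]
The last step uses $h_c\ge(1-\epsilon)/\epsilon$ on $\mathcal C$.

On $\mathcal C$, we also have $\log q_c\le(1+\epsilon\log s)h_c/(1-\epsilon)$. Therefore
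\[
\sum_{c\in\mathcal C}M_c\le\frac{(1+\epsilon)(1+\epsilon\log s)}{1-\epsilon}\cdot\frac{NH(\tilde X)}{b_*}+2^t ,
\]
which is at most $M$ for small $\epsilon$ and large $N$. Adding rows cannot increase $P_e$. By Lemma~\ref{dither}, the best set of $M$ rows thus has $\limsup P_e=O(\epsilon)$, with a constant that depends only on the laws of $X$ and $Z$. Letting $\epsilon\to0$ proves (ii).

\end{document}
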